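# Open-loop suppression of synchronous spiking in quadratic integrate-and-fire networks: Stabilization at unchanged firing rates and the limits set by charge balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which steady firing rates an open-loop current can impose on interacting populations of quadratic integrate-and-fire neurons. We use their exact mean-field equations, with Lorentzian heterogeneity and instantaneous synapses. For an excitatory–inhibitory pair without self-excitation, a strong and fast sinusoid with a tuned negative bias, applied to either population, removes the collective rhythm from every initial state. The mean rates remain those of the unstable resting state, up to an error inversely proportional to the frequency. The same holds in any network whose unstimulated populations form no loop and do not excite themselves.

We then prove that charge balance excludes this effect in every network. Suppose the currents have zero mean and uniformly bounded charge in a sliding window, and keep the rates steady at all late times for a positive-measure set of initial states. In the limit of perfect suppression, they can only produce resting states of a network with increased or unchanged excitabilities, and these states cannot be unstable. For one electrode and a nonzero increase, the power must move to arbitrarily high frequencies. It also obeys an explicit lower bound, which the sinusoid attains whenever the shifted state is stable. We give a finite-network counterpart of each of the two mechanisms.

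## I. INTRODUCTION

Large groups of neurons often fire in step, and an excess of this synchrony accompanies disorders such as Parkinson's disease [1]. Deep brain stimulation relieves the symptoms with a high-frequency (HF) current [2,3]. In its standard form the current is open loop, that is, fixed in advance, and it carries no net charge. It is not well understood why the current has to be fast, or whether another waveform could do something qualitatively better.

Networks of quadratic integrate-and-fire (QIF) neurons are a natural setting for these questions, because their infinite-size limit reduces exactly to a few differential equations [4,5]. Pyragas, Fedaravičius and Pyragienė [6], building on a single-neuron study [7], considered one excitatory (E) and one inhibitory (I) population. They showed by averaging that the current $a\cos\omega t$ raises the excitability of its target by $a^2/2\omega^2$. In their numerical example this ends the oscillations when I is stimulated, but not when E is. They compared the effect with Kapitza's pendulum [8]. The pendulum, however, is stabilized where it stands, whereas the network is moved to a state with different firing rates.

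The original resting state was later stabilized by feedback [9]. Vibrational control theory [10] provides open-loop stabilization of linear and Kuramoto networks, but it does so by vibrating the couplings [11] rather than injecting a current. Optimal open-loop waveforms have been computed for reduced oscillator models [12]. For discrete-time linear systems without a unit eigenvalue, charge-balanced inputs were recently shown to be unable to maintain a nonzero steady state [13]. We know of no earlier result that determines what arbitrary waveforms can achieve in the network of Ref. [6].

Here we settle this question, apart from marginally stable cases, for stimuli that keep the rates steady at all late times. Consider the E–I network with either population as the target. Let $\bar y(\mu)$ be its resting rates when the target's excitability is shifted by $\mu$.

1. Without charge balance, the attainable rates are exactly the points $\bar y(\mu)$, $\mu\in\mathbb R$, stable or not. Each is attained from every initial state by a biased sinusoid (Theorem 1). At $\mu=0$ this is a Kapitza effect with unchanged mean rates. We find its exact local threshold and the least bias it needs at high frequency (Theorem 2).

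2. With charge balance, in the sliding-window sense of Sec. IV C, the point $\bar y(\mu)$ is attainable only if $\mu\ge0$ and it is not unstable (Theorem 3). Thus no such waveform goes beyond the mechanism of Ref. [6].

3. If $\mu>0$, charge-balanced suppression requires high frequency. Reducing the standard deviation of a rate to $\sigma$ costs a power of order at least $\sigma^{-2/(2d+1)}$, where $d$ is the number of synapses between the electrode and the observed population. At stable points the sinusoid attains the bound, including its constant (Theorem 4).

Theorems 3 and 4 are proved for any number of populations and arbitrary couplings. Theorem 1 holds whenever the unstimulated part of the network, given the constant target inputs, has a stable and globally attracting resting state.

Section II introduces the model and two estimates, and Sec. III treats the free network. The four theorems are proved in Sec. IV. Section V turns to finite networks, and Sec. VI discusses the scope of the results.

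## II. THE MODEL

### A. Microscopic description

There are $M$ populations of $N$ neurons each, and time is measured in units of the membrane time constant. A neuron of population $j$ with excitability $\eta$ obeys

$$\dot V=V^2+\eta+\pi\sum_kK_{jk}\,\dot n_k+I_j(t).\tag{1}$$

It spikes on reaching $+\infty$ and restarts from $-\infty$. Here $n_k(t)$ is the number of spikes per neuron that population $k$ has emitted up to time $t$. The excitabilities in population $j$ follow a Lorentzian law with center $\eta_j$ and half-width $\Delta_j>0$.

The stimulated populations form a nonempty set $S$, and $I_j=0$ for $j\notin S$. A *stimulus* is any bounded measurable choice of the remaining currents. No common bound on the amplitudes of different stimuli is assumed.

The *E–I network* is the case $M=2$, $K_{12}K_{21}<0$, $K_{11},K_{22}\le0$, $S=\{1\}$. Population 1 may be either E or I. This includes the model of Ref. [6], whose weights are $J=\pi|K|$.

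### B. Macroscopic description

Let $v_j$ be the mean potential and $r_j$ the firing rate. We write $y_j=\pi r_j$ and also call it the rate. For $N\to\infty$, the variables $z_j=v_j+iy_j$ lie in the upper half-plane $\mathbb H$ and satisfy [5]

$$\dot z_j=z_j^2+\eta_j+i\Delta_j+\sum_kK_{jk}y_k+I_j(t).\tag{2}$$

In real form,

$$\dot y_j=\Delta_j+2y_jv_j,\qquad \dot v_j=v_j^2-y_j^2+\eta_j+\sum_kK_{jk}y_k+I_j.\tag{3}$$

For $\bar y\in(0,\infty)^M$, put $\bar v_j=-\Delta_j/2\bar y_j$, $\bar z_j=\bar v_j+i\bar y_j$, and

$$\mu_j(\bar y)=\bar y_j^2-\bar v_j^2-\eta_j-\sum_kK_{jk}\bar y_k.\tag{4}$$

Then $\bar z$ is an equilibrium of the network with excitabilities $\eta_j+\mu_j(\bar y)$.

If $z$ and $z'$ are two solutions with the same stimulus, Eq. (3) shows that $\xi_j=(z_j-z_j')/\sqrt{y_jy_j'}$ satisfies exactly

$$\dot\xi_j=\Big[i(y_j+y_j')-\frac{\Delta_j}{2y_j}-\frac{\Delta_j}{2y_j'}\Big]\xi_j+\sum_kK_{jk}\sqrt{\frac{y_ky_k'}{y_jy_j'}}\,\operatorname{Im}\xi_k.\tag{5}$$

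We write this as $\dot\xi=\mathcal A(y,y')\xi$ and set $\mathcal A(y)=\mathcal A(y,y)$. Neither the potentials nor the stimulus appear in $\mathcal A$. The matrix $\mathcal A(\bar y)$ is similar to the Jacobian at $\bar z$. We call $\bar y$ *stable* if all its eigenvalues have negative real part, and *unstable* if one has positive real part.

**Definition.** A sequence of stimuli *holds the network at* $\bar y$ if there are positive numbers $\varepsilon_n\to0$ with the following property. Under the $n$th stimulus, the solutions from a set of initial states of positive Lebesgue measure satisfy

$$\limsup_{t\to\infty}\ \sup_{0\le h\le1}\Big|\int_t^{t+h}(y_j-\bar y_j)\,ds\Big|\le\varepsilon_n\qquad\text{for all }j.\tag{6}$$

This asks only that spike counts grow almost linearly. It permits a large modulation of the rates at a high stimulation frequency.

### C. Two estimates

**Lemma 1.** *Let $z=v+iy\in\mathbb H$ solve $\dot z=f(t)z^2+i\Delta(t)+U(t)$, where $U$ is real and $f,\Delta$ lie between two positive constants.*

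*(a) For every interval $J$ and every $R>0$,*
$$\int_Jfy\le\pi+R\int_Jf+\frac1R\int_J(|U|+\Delta).$$

*(b) If the integrals of $|U|$ over unit intervals are bounded, then after a fixed time $z$ stays in a compact subset of $\mathbb H$. The time and the set depend only on the bounds.*

*(c) The conclusion of (b) also holds for a finite system of such equations with $|U_j|\le C(1+\sum_ky_k)$. Its solutions exist for all $t\ge0$.*

*Proof.* The time change $ds=f\,dt$ reduces (a) and (b) to $f=1$. We have
$$\frac d{dt}\arg(z+iR)=y-R+\operatorname{Im}\frac{U-R^2+i\Delta}{z+iR}\ \ge\ y-R-\frac{|U|+\Delta}R .$$
The argument lies in $(0,\pi)$, which gives (a).

The function $h=y/(1+|z|^2)$ has compact positive superlevel sets in $\mathbb H$, and
$$\dot h=\frac{\Delta+h\,[2v(1-U)-2y\Delta]}{1+|z|^2}\ \ge\ \frac{\Delta}{1+|z|^2}-(1+|U|+\Delta)h .$$
For (b) it therefore suffices to bound $\int_{t-4}^t(1+|z|^2)^{-1}$ from below. On this interval let $\Sigma$ be the primitive of $U$ that vanishes at $t-4$, and let $w=1/(z-\Sigma+i)$. Then $\Sigma$ is bounded, $|w|\le1$, and $\dot w=-1+O(|w|)$. Integration gives $4\le2+C\int|w|$. Since $|w|^2\le C/(1+|z|^2)$, the required bound follows.

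For (c), sum (a) over $j$ and take $R$ large enough to absorb the terms containing $y_k$. This bounds the integrals of all $y_k$ and $|U_j|$ over intervals of length at most one. The inequality for $h$ then prevents blowup, and (b) applies. ∎

**Lemma 2.** *Let $y>0$ and $\dot y=\Delta+2yv$ on an interval $J$ of length $\ell$, and let $m=\int_Jy$. With norms in $L^2(J)$,*
$$\sup_Jy\le\frac m\ell+\Delta\ell+2\|y\|\|v\|,\qquad \|y\|^2\le2m\Big(\frac m\ell+\Delta\ell\Big)+4m^2\|v\|^2 .$$

*Proof.* The first bound follows from $\sup y\le m/\ell+\int|\dot y|$. For the second, insert it in $\|y\|^2\le m\sup y$ and use $2m\|y\|\|v\|\le\frac12\|y\|^2+2m^2\|v\|^2$. ∎

## III. NETWORK DYNAMICS WITHOUT STIMULATION

**Lemma 3.** *Suppose that $K_{jj}\le0$ for all $j$ and that the connections between distinct populations form no directed cycle. Then the free network has a stable equilibrium that attracts every solution.*

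*Proof.* For one population we use a known Dulac argument; see, e.g., Appendix C of Ref. [14]. The function (4) increases from $-\infty$ to $\infty$, so the equilibrium is unique. Its eigenvalues have real part $-\Delta/\bar y<0$. The vector field multiplied by $y^{-2}$ has divergence $-2\Delta/y^3$, so there is no cycle. Lemma 1(c) and the Poincaré–Bendixson theorem give global attraction.

In general the Jacobian is block triangular, and we proceed along an ordering of the graph. Once the inputs of a population converge, its limit set is a compact invariant set of a single-population system. It is therefore the equilibrium. ∎

In the E–I network, the equation $\mu_2=0$ defines $\bar y_2$ as a monotone function of $\bar y_1$. Since $K_{12}K_{21}<0$, the function $\mu_1$ increases from $-\infty$ to $\infty$ along this curve. Hence each $\mu\in\mathbb R$ determines a unique $\bar y(\mu)$ with $\mu_1=\mu$ and $\mu_2=0$. The free resting state is $y^*=\bar y(0)$.

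Put $\delta_j=\Delta_j/y_j^*$, $\nu_j^2=2y_j^*(2y_j^*-K_{jj})$ and $G=4|K_{12}K_{21}|y_1^*y_2^*$. The characteristic polynomial of $\mathcal A(y^*)$ is the case $\kappa=1$ of

$$\big[(\lambda+\kappa\delta_1)^2+\nu_1^2\big]\big[(\lambda+\delta_2)^2+\nu_2^2\big]+\kappa G.\tag{7}$$

We will need all $\kappa\ge1$. The coefficients are positive, and the Routh–Hurwitz criterion reduces to

$$\frac{G}{\delta_1\delta_2}<x+2(\nu_1^2+\nu_2^2)+\frac{(\nu_1^2-\nu_2^2)^2}{x},\qquad x=(\kappa\delta_1+\delta_2)^2.\tag{8}$$

A root has positive real part exactly when the strict reverse inequality holds. The right side is convex in $x$ and tends to infinity. So if $y^*$ is unstable, equality in (8) holds at a unique $\kappa_H>1$. The polynomial (7) is unstable for $1\le\kappa<\kappa_H$ and stable for $\kappa>\kappa_H$.

## IV. SUPPRESSING SYNCHRONOUS SPIKING

### A. Biased high-frequency stimulation

A *profile* is a positive $2\pi$-periodic function $f$ with mean $\langle f\rangle=1$. Given a profile and constants $c_j$, consider the currents

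$$I_j=\dot g-g^2+c_j,\qquad g=\tfrac12\frac d{dt}\log f(\omega t),\qquad j\in S.\tag{9}$$

Every periodic current has this form. Indeed, the Hill equation $\ddot\phi+I\phi=c\phi$ has a positive periodic solution when $c$ is its largest periodic eigenvalue [15], and we may take $f\propto\phi^{-2}$.

The substitution $z_j=g+fw_j$ for $j\in S$ gives $y_j=f\operatorname{Im}w_j$ and, without approximation,

$$\dot w_j=fw_j^2+\frac1f\Big(\eta_j+c_j+i\Delta_j+\sum_{k\notin S}K_{jk}y_k\Big)+\sum_{k\in S}K_{jk}\operatorname{Im}w_k.\tag{10}$$

Averaging replaces $f$ by $1$ and $1/f$ by
$$\kappa=\langle1/f\rangle\ge1 .$$
This is the classical ground-state substitution, and $\kappa=\langle\phi^2\rangle\langle\phi^{-2}\rangle$ is the effective mass of Hill's operator [16]. In Ref. [6] the amplitude is of order $\omega$, and $\kappa\to1$. A fixed nonconstant profile corresponds to an amplitude of order $\omega^2$ and has $\kappa>1$.

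Fix target rates $\bar y$ with $\mu_j(\bar y)=0$ for $j\notin S$. Any resting state of the free network is such a target. Put $b_j=\Delta_j/2\bar y_j$ and $\bar w_j=-\kappa b_j+i\bar y_j$, and determine $c_j$ from

$$\kappa\Big(\eta_j+c_j+\sum_{k\notin S}K_{jk}\bar y_k\Big)=\bar y_j^2-\kappa^2b_j^2-\sum_{k\in S}K_{jk}\bar y_k.\tag{11}$$

In the averaged system we write $y_j=\operatorname{Im}w_j$ for $j\in S$. That system consists of Eq. (2) for $j\notin S$ and

$$\dot w_j=w_j^2-\bar w_j^2+\kappa u_j+\tilde u_j,\qquad j\in S,\tag{12}$$

where
$$u_j=\sum_{k\notin S}K_{jk}(y_k-\bar y_k),\qquad \tilde u_j=\sum_{k\in S}K_{jk}(y_k-\bar y_k).$$

The *clamped network* consists of Eq. (2) for $j\notin S$, with $y_k$ frozen at $\bar y_k$ for $k\in S$.

**Theorem 1.** *Suppose that $(\bar z_j)_{j\notin S}$ is a stable equilibrium of the clamped network and attracts all its solutions. Then there is $\kappa_0$ such that the following holds for every smooth profile with $\kappa\ge\kappa_0$ and all sufficiently large $\omega$.*

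*Under the currents (9), (11), Eq. (2) has an exponentially stable periodic solution that attracts every solution in $\mathbb H^M$. On it,*
$$y_j=\bar y_jf(\omega t)+O(1/\omega)\quad(j\in S),\qquad z_j=\bar z_j+O(1/\omega)\quad(j\notin S).$$
*In particular, all mean rates are $\bar y_j+O(1/\omega)$, and these stimuli hold the network at $\bar y$ as $\omega\to\infty$. The profile can be chosen so that each current is a sinusoid plus a constant.*

By Lemma 3, the hypothesis holds if the unstimulated populations form no loop and do not excite themselves. It therefore holds for every E–I network and either target. It is vacuous if all populations are stimulated.

*Proof.* We first show that the equilibrium of the averaged system is globally attracting for large $\kappa$. In Steps 1–3 the constants do not depend on $\kappa$ or on the solution.

*Step 1: spike counts.* For $j\in S$, write Eq. (12) as $\dot w=w^2-(\kappa b)^2+F$, where $F=\bar y^2+i\kappa\Delta+\kappa u+\tilde u$. For real $a$ with $|a|\le\kappa b$,
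$$\frac d{dt}\arg(w-a)=y+\frac{(\kappa^2b^2-a^2)\,y}{|w-a|^2}+\operatorname{Im}\frac F{w-a}\ \ge\ y+\operatorname{Im}\frac F{w-a}.$$
Average this over $a=\kappa bs$, where $s$ has a fixed smooth probability density supported in $(-1,1)$. The Cauchy transform of that density is bounded, so the last term becomes $O(|F|/\kappa)$.

Let $Y$ and $Y'$ be the integrals of $\sum_{j\in S}y_j$ and $\sum_{j\notin S}y_j$ over a unit interval. The preceding inequality and Lemma 1(a) give
$$Y\le C(1+Y'+Y/\kappa),\qquad Y'\le C_R+C(Y+Y')/R .$$
For a large fixed $R$ and large $\kappa$, both $Y$ and $Y'$ are bounded. By Lemma 1(b), the unstimulated variables eventually stay in a compact set independent of $\kappa$. From some time $t_0$ on, therefore, $|u_j|\le C$.

*Step 2: the stimulated rates are pinned.* Fix $j\in S$ and regard $u$ and $\tilde u$ as given functions of time. Let $w'$ solve the same scalar equation as $w$, with $w'(t_0)=\bar w$. Define $\Sigma$ by $\dot\Sigma=-\Sigma+\tilde u$ and $\Sigma(t_0)=0$. It is bounded by Step 1. The difference $\zeta=w'-\bar w-\Sigma$ satisfies
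$$\dot\zeta=2\bar w(\zeta+\Sigma)+(\zeta+\Sigma)^2+\kappa u+\Sigma,$$
so that
$$\frac{d|\zeta|}{dt}\le-2\kappa b|\zeta|+C\kappa+C|\zeta|^2 .$$
Hence $|\zeta|\le C$ for large $\kappa$, and $\operatorname{Re}w'=-\kappa b+O(1)$. The equation $\dot y'=\kappa\Delta+2y'\operatorname{Re}w'$ then gives $y'=\bar y+O(1/\kappa)$.

Since $w$ and $w'$ have the same input, they either coincide or satisfy
$$\frac d{dt}\log\frac{|w-w'|^2}{yy'}=-\kappa\Delta\Big(\frac1y+\frac1{y'}\Big).$$
The ratio tends to zero. Because $y\le y'+|w-w'|$, we obtain $w-w'\to0$. Thus eventually

$$|w_j-\bar w_j|\le C,\qquad |y_j-\bar y_j|\le C/\kappa\qquad(j\in S).\tag{13}$$

*Step 3: convergence.* By (13), the unstimulated variables solve the clamped equations with an error $O(1/\kappa)$, inside a fixed compact set. The clamped equilibrium attracts this set uniformly. Comparing solutions over a fixed long time shows that, for large $\kappa$, these variables eventually stay in any prescribed neighborhood of the equilibrium.

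Let $\rho$ be their distance from it, in a quadratic norm adapted to the stable linearization. Write $w_j-\bar w_j=\alpha_j+i\beta_j$. Then
$$\dot\alpha_j=(\alpha_j-2\kappa b_j)\alpha_j-(2\bar y_j+\beta_j)\beta_j+\kappa u_j+\tilde u_j,$$
$$\dot\beta_j=2(\alpha_j-\kappa b_j)\beta_j+2\bar y_j\alpha_j .$$
With Euclidean norms over $S$, it follows that
$$\frac{d|\alpha|}{dt}\le-c\kappa|\alpha|+C|\beta|+C\kappa\rho,\qquad \frac{d|\beta|}{dt}\le-c\kappa|\beta|+C|\alpha|,\qquad \dot\rho\le-c\rho+C|\beta| .$$
For large $\kappa$, the function $\mathcal L=\rho+\kappa^{-1/2}|\beta|+\kappa^{-5/4}|\alpha|$ therefore satisfies $\dot{\mathcal L}\le-c\mathcal L/2$. This inequality also holds in a neighborhood of the equilibrium. The equilibrium is thus globally attracting and exponentially stable.

*Step 4: finite frequency.* We use the averaging theorem in the following form [17]. Let $\dot w=\mathcal F(\omega t,w)$ be smooth and periodic in its first argument, and let its average have an exponentially stable equilibrium. Fix a compact subset of the basin. For large $\omega$ there is an exponentially stable periodic solution within $O(1/\omega)$ of the equilibrium, and it attracts every solution that meets this compact set.

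For a fixed profile, Lemma 1(c) applies to the exact system formed by Eq. (10) and the unstimulated equations. It gives a compact set, independent of $\omega$, that every solution enters. The averaging theorem now gives the stated periodic solution and its global attraction.

*Step 5: sinusoidal currents.* Let $\phi>0$ be the periodic ground state of $\phi''+q\cos\theta\,\phi=m\phi$, where $q>0$. Dividing by $\phi$ and averaging gives $m=\langle(\phi'/\phi)^2\rangle>0$. For $f\propto\phi^{-2}$, Eq. (9) reads
$$I_j=\omega^2(q\cos\omega t-m)+c_j .$$
On $|\theta-\pi|\le\pi/3$ we have $\phi''\ge q\phi/2$. Hence
$$\phi(\theta+h)+\phi(\theta-h)\ge2\phi(\theta)\cosh\big(h\sqrt{q/2}\big)\qquad\text{for }|\theta-\pi|,\,|h|\le\pi/6 .$$
Since $\kappa$ is the mean of $\phi(\theta+h)^2/\phi(\theta)^2$ over $\theta$ and $h$, it tends to infinity with $q$. ∎

### B. Threshold and least bias for two populations

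For local stabilization of the E–I network, the requirements on a fast periodic current can be found exactly. Define
$$\Gamma(\kappa)=\inf\big\{\langle(f'/2f)^2\rangle:\ f\text{ a Lipschitz profile},\ \langle1/f\rangle\ge\kappa\big\}.$$
The oscillation of $\log f$ is at least $\log\kappa$, so $\Gamma(\kappa)\ge(\log\kappa)^2/4\pi^2$. Replacing $f$ by its normalized $s$th power and using Jensen's inequality gives $\Gamma(\kappa^s)\le s^2\Gamma(\kappa)$ for $s\ge1$. As $\Gamma$ is nondecreasing, it is positive and continuous on $(1,\infty)$.

**Theorem 2.** *Let the resting state $y^*$ of the E–I network be unstable.*

*(a) For every smooth profile with $\kappa>\kappa_H$ and all large $\omega$, the current (9), (11) with $\bar y=y^*$ has an exponentially stable periodic response with mean rates $y^*+O(1/\omega)$.*

*(b) Take any sequence of currents with periods $T=2\pi/\omega\to0$. Suppose they have $T$-periodic responses with no Floquet multiplier outside the unit circle, and with mean rates tending to $y^*$. Then*
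$$\liminf\ \langle y_1\rangle\langle1/y_1\rangle\ge\kappa_H,\qquad \liminf\frac{-\langle I_1\rangle}{\omega^2}\ge\Gamma(\kappa_H).$$
*Both constants are optimal.*

*Proof.* The linearization of the averaged system has characteristic polynomial (7), so (a) follows from the averaging theorem.

For (b), Lemma 1(b) confines $z_2$ to a fixed compact set. Thus $\dot y_2$ is bounded and $y_2\to y_2^*$ uniformly. Suppose that $\langle y_1\rangle\langle1/y_1\rangle\to\kappa<\kappa_H$ along a subsequence. The entries of $\mathcal A(y)$ depend on $y_1$ only through terms proportional to $y_1$ and $1/y_1$, so they are bounded in mean. The monodromy matrix is therefore $1+T\langle\mathcal A\rangle+O(T^2)$. The matrix $\langle\mathcal A\rangle$ tends to one with characteristic polynomial (7), which has a root with positive real part. This produces a multiplier outside the unit circle, a contradiction.

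Next, average Eq. (3) and apply Lemma 2 to one period, where $m=O(T)$:
$$-\langle I_1\rangle=\langle v_1^2\rangle-\langle y_1^2\rangle+O(1)\ge(1-CT^2)\langle v_1^2\rangle-C .$$
In the square of $v_1=\dot y_1/2y_1-\Delta_1/2y_1$, the cross term is a derivative. Hence
$$\langle v_1^2\rangle\ge\big\langle(\dot y_1/2y_1)^2\big\rangle\ge\omega^2\,\Gamma\big(\langle y_1\rangle\langle1/y_1\rangle\big),$$
which proves the second bound.

For the currents in (a), $\langle y_1\rangle\langle1/y_1\rangle\to\kappa$ and $-\langle I_1\rangle=\omega^2\langle(f'/2f)^2\rangle-c_1$. The first constant is approached by letting $\kappa\downarrow\kappa_H$. For the second, take a near-minimizer for $\Gamma(\kappa_H)$, raise it to a power slightly above one, and smooth it. ∎

For the parameters of Ref. [6], the resting rates are $r_E\approx0.1319$ and $r_I\approx0.0663$ [9]. Equation (8) then gives $\kappa_H\approx1.3$ when I is stimulated and $\kappa_H\approx6.6$ when E is.

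### C. Charge-balanced stimulation

Let $Q_j(t)=\int_0^tI_j$ be the delivered charge. We call a sequence of stimuli *charge balanced* if there is one constant $B$ such that each of its currents satisfies

$$Q_j(t)=o(t),\qquad \sup_{t\ge0}|Q_j(t+L)-Q_j(t)|\le B\quad\text{for some }L\in[1,B].\tag{14}$$

This covers all zero-mean periodic currents of bounded period, whatever their waveform and amplitude. It also covers all aperiodic currents with uniformly bounded accumulated charge.

In this subsection and the next, we consider solutions that satisfy (6). Bounds are meant for all sufficiently late times, with constants independent of $n$ and of the solution. Limits are taken first as $t\to\infty$ and then as $n\to\infty$. Time averages and variances are taken along any sequence of averaging times on which those that we use converge.

**Theorem 3.** *Let a sequence of stimuli hold an arbitrary network (2) at $\bar y$.*

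*(a) For $j\notin S$ we have $z_j\to\bar z_j$ and $\mu_j(\bar y)=0$.*

*(b) If the sequence is charge balanced, then $|y-\bar y|\le C\varepsilon_n^{1/3}$. Moreover, $\mu_j(\bar y)\ge0$ for $j\in S$, and $\bar y$ is not unstable.*

*In particular, no charge-balanced sequence holds a network at one of its own unstable resting states.*

*Proof.* (a) By (6) and Lemma 1(b), $z_j$ stays in a fixed compact set. On a late unit interval, subtract $\sum_kK_{jk}\int(y_k-\bar y_k)=O(\varepsilon_n)$ from $z_j$. The result has a bounded derivative. By the Arzelà–Ascoli theorem, any sequence of such pieces with $n\to\infty$ has a uniformly convergent subsequence. The limit solves $\dot z=z^2+\eta_j+i\Delta_j+\sum_kK_{jk}\bar y_k$, and its imaginary part is identically $\bar y_j$. By Eq. (3), it equals $\bar z_j$ and $\mu_j(\bar y)=0$.

(b) *Step 1: charge balance bounds the mean square potential.* We drop the index $j$. The quantity
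$$X=\limsup_{t\to\infty}\int_t^{t+1}v^2$$
is finite for each $n$ by Lemma 1(c). We show that it is bounded independently of $n$.

Fix a smooth $\psi\ge0$ supported in $[-2,2]$, with $\psi\ge1$ on $[-1,1]$. Put $\varphi(t)=\int_{t-L}^t\psi$. Then $\varphi\ge1$ on $[0,1]$, and its support lies in $[-2,B+2]$. Also $\dot\varphi^2\le C\varphi$, because $\varphi$ is nonnegative and has a bounded second derivative. By (14), the integral of $I$ against any late translate of $\varphi$ is bounded.

Multiply the equation for $v$ by such a translate and integrate by parts. Using (6) and $|\dot\varphi v|\le\frac12\varphi v^2+C$, we obtain
$$\int\varphi v^2\le2\int\varphi y^2+C .$$
Cover the support by consecutive intervals of length $\ell\le1$. On each of them $\int y\le\bar y\ell+2\varepsilon_n$. Lemma 2 gives
$$X\le C_\ell+C(\bar y\ell+2\varepsilon_n)^2X,$$
where $C$ does not depend on $\ell$. For a small fixed $\ell$ and large $n$, the last term can be absorbed. Thus

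$$\int_t^{t+1}v_j^2\le C.\tag{15}$$

Lemma 2 now bounds $y$, and Eq. (3) bounds $\int_t^{t+1}\dot y^2$. Hence $|y(t)-\bar y|\le2\varepsilon_n/h+C\sqrt h$ for $0<h\le1$. The choice $h=\varepsilon_n^{2/3}$ gives the first claim.

*Step 2: the shift is nonnegative.* Averaging $\dot y_j/y_j$ gives $\langle v_j\rangle=-\langle\Delta_j/2y_j\rangle\to\bar v_j$. Averaging the equation for $v_j$ and using $\langle I_j\rangle=0$, we find

$$\operatorname{Var}v_j\to\mu_j(\bar y).\tag{16}$$

In particular, $\mu_j(\bar y)\ge0$.

*Step 3: an instability survives.* Suppose that $\bar y$ is unstable. Choose $\lambda>0$ smaller than the largest real part of an eigenvalue of $\mathcal A(\bar y)$, and different from all the real parts. Then $\mathcal A(\bar y)-\lambda$ is hyperbolic and has an unstable direction. So there is a quadratic form $H$, positive at some vector $e$, whose derivative along this linear flow is positive definite. Consequently $\dot H\ge2\lambda H$ for every linear equation whose matrix stays close enough to $\mathcal A(\bar y)$.

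Fix a large $n$ and an integer $t_0$. Let $Z$ be the set of states at time $t_0$ whose solutions satisfy $|y(t)-\bar y|\le C\varepsilon_n^{1/3}$ for all $t\ge t_0$. It is closed in $\mathbb H^M$. For two such solutions, the vector $\xi$ of Eq. (5) is bounded by Lemma 1(c), and $\dot H\ge2\lambda H$ along it. Hence $H(\xi(t_0))\le0$.

If the two states differed by a nonzero real multiple of $(\bar y_je_j)_j$, then $\xi(t_0)$ would be a multiple of a vector close to $e$, and $H$ would be positive. So $Z$ meets each line in this direction at most once. By Fubini's theorem it has measure zero. The flow is a diffeomorphism onto its image, and there are countably many $t_0$. The initial states that satisfy (6) therefore form a null set, a contradiction. ∎

**Corollary.** *Consider the E–I network, with either population as the target.*

*(a) It can be held at given rates if and only if they equal $\bar y(\mu)$ for some $\mu\in\mathbb R$. This can then be done from every initial state.*

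*(b) Charge-balanced stimuli can hold it at $\bar y(\mu)$ if $\mu\ge0$ and $\bar y(\mu)$ is stable. They cannot if $\mu<0$ or $\bar y(\mu)$ is unstable.*

The first sentence of (b) is the averaging result of Ref. [6]. The rest follows from Theorems 1 and 3.

### D. Frequency and power of a charge-balanced stimulus

Now let $S=\{1\}$ in an arbitrary network, and write $I=I_1$, $Q=Q_1$ and $P=\langle I^2\rangle$. Choose an observed population $o$ that can be reached from population 1. Let $d\ge0$ be the length of a shortest directed path from 1 to $o$, and let $\sigma^2=\operatorname{Var}y_o$. Put
$$\gamma=2\bar y_1\big[(2\bar YK)^d\big]_{o1},\qquad \bar Y=\operatorname{diag}(\bar y).$$
This number is nonzero unless the contributions of several shortest paths cancel. We write $\|u\|=\langle u^2\rangle^{1/2}$.

**Theorem 4.** *Let a charge-balanced sequence hold the network at $\bar y$, with $\mu=\mu_1(\bar y)>0$.*

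*(a) The power $P$ tends to infinity, whereas $\varphi*I$ stays bounded for every fixed smooth $\varphi$ of compact support. Thus the fraction of the power that passes any such filter tends to zero.*

*(b) The following bounds hold:*
$$\liminf\operatorname{Var}Q\ge\mu,\qquad \liminf P^{2d+1}\sigma^2\ge\gamma^2\mu^{2d+2}.\tag{17}$$

*(c) If $\bar y$ is stable, the currents $\sqrt{2\mu}\,\omega\cos\omega t$ attain both bounds as $\omega\to\infty$.*

*(d) If $\gamma\ne0$, any sequence with $P^{2d+1}\sigma^2\to\gamma^2\mu^{2d+2}$ is asymptotically monochromatic, in the following sense. With $\omega^2=P/\mu$, there are bounded functions $u$ such that $\|\ddot u-I\|+\|\ddot u+\omega^2u\|=o(\|I\|)$.*

By Theorem 3, the condition $\mu>0$ is automatic if every resting state of the free network is unstable.

*Proof.* Let $\mathbf q$ collect all real state variables except $v=v_1$. By Theorem 3, $\mathbf q$ tends uniformly to its value at $\bar z$. In particular,

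$$I=\dot v-v^2+O(1).\tag{18}$$

Together with (15), this bounds $\varphi*I$.

On each unit interval, (15) gives $\int v^4\le C\sup v^2\le C+C(\int\dot v^2)^{1/2}$. Averaging and using (18), we get
$$\|v^2\|^2\le C(1+\|\dot v\|)\le C\big(1+\|v^2\|+\sqrt P\big).$$
Hence $\|v^2\|\le C(1+P^{1/4})$.

Put $p=2d+1$. In Eq. (3), a rate is driven by the potential of its own population, with coefficient $2y_j$. A potential is driven by the rates of other populations, with coefficients $K_{jk}$. The shortest chain of dependence from $v$ to $y_o$ therefore has $p$ links. So $y_o^{(m)}$ is a polynomial in $\mathbf q$ for $m<p$. Since $\dot{\mathbf q}$ is affine in $v$,

$$y_o^{(p)}=\alpha(\mathbf q)\,v+\beta(\mathbf q),\qquad y_o^{(p+1)}=\alpha(\mathbf q)\,I+O(1+v^2).\tag{19}$$

Here $\alpha$ and $\beta$ are polynomials. The polynomial $\alpha$ is the sum, over shortest chains, of the products of their coefficients. Thus $\alpha(\mathbf q)\to\gamma$.

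Let $a_m$ be the standard deviation of $y_o^{(m)}$, so that $a_0=\sigma$. By (16) and (19),

$$a_p\to|\gamma|\sqrt\mu,\qquad a_{p+1}=(|\gamma|+o(1))\sqrt P+O(1+P^{1/4}).\tag{20}$$

For each fixed stimulus these derivatives are bounded. Integration by parts therefore gives the classical inequalities $a_m^2\le a_{m-1}a_{m+1}$ for $1\le m\le p$ [18]. They imply

$$a_p^{\,p+1}\le a_0\,a_{p+1}^{\,p}.\tag{21}$$

First take $o=1$. Then $a_0\to0$ and $a_1\to2\bar y_1\sqrt\mu>0$, so $P\to\infty$. This completes (a). For general $o$, inserting (20) in (21) gives the second bound in (17).

For the first bound, use $Q=o(t)$, Eq. (18), and two integrations by parts:
$$\operatorname{Cov}(\dot y_1,Q)=-\langle(y_1-\bar y_1)I\rangle=\langle\dot y_1v\rangle+o(1)\to2\bar y_1\mu .$$
Since $\|\dot y_1\|\to2\bar y_1\sqrt\mu$, the Cauchy–Schwarz inequality gives $\liminf\operatorname{Var}Q\ge\mu$.

For (c), subtract $\sqrt{2\mu}\sin\omega t$ from $v$ and average, as in Ref. [6]. The result is the network with $\eta_1$ increased by $\mu$. There is therefore an attracting periodic solution on which $v=\bar v_1+\sqrt{2\mu}\sin\omega t+O(1/\omega)$ and $\mathbf q$ is within $O(1/\omega)$ of its value at $\bar z$. As $y_o^{(p)}$ has zero mean, Eq. (19) gives
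$$y_o^{(p)}=\gamma\sqrt{2\mu}\sin\omega t+O(1/\omega).$$
Integrating $p$ times yields $\sigma=(|\gamma|\sqrt\mu+o(1))\,\omega^{-p}$. Since $P=\mu\omega^2$ and $\operatorname{Var}Q=\mu$, both bounds are attained.

For (d), note that the ratios $a_m/a_{m-1}$ are nondecreasing, and that the last one is asymptotic to $\omega$ by (20). Asymptotic equality in (21) forces all of them to be asymptotic to $\omega$. Let $u$ be $y_o^{(p-1)}/\gamma$ with its mean removed. Then $\|\ddot u-I\|=o(\sqrt P)$ by (19), and
$$\gamma^2\|\ddot u+\omega^2u\|^2=a_{p+1}^2-2\omega^2a_p^2+\omega^4a_{p-1}^2=o(P).\qquad∎$$

Consider an E–I network with an unstable resting state. By Theorem 3, $\mu$ must be at least the first positive shift $\mu_H$ at which the instability disappears. For stimulation of I, the numerics of Ref. [6] give $\mu_H\approx2.33$. A sinusoid has $\operatorname{Var}Q=a^2/2\omega^2$. The threshold amplitude found there is thus the sinusoidal case of the bound $\liminf\operatorname{Var}Q\ge\mu_H$, which holds for all waveforms.

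Reference [6] measures suppression by the standard deviation $\sigma_E$ of $r_E$. In its notation, with $r_E$ and $r_I$ the held rates, Eq. (17) becomes
$$\liminf P^3\sigma_E^2\ge16J_{IE}^2\,r_E^2r_I^2\,\mu^4\qquad\text{if I is stimulated},$$
$$\liminf P\sigma_E^2\ge4r_E^2\,\mu^2\qquad\text{if E is stimulated}.$$

## V. MICROSCOPIC DYNAMICS

We first show that the stabilization of Theorem 1 persists in a finite network for a long time, even from a fully synchronized start.

**Proposition 1.** *Fix a stimulus from Theorem 1, and let $y^{\rm per}$ be the rates on its periodic solution. In Eq. (1), place the excitabilities at the Lorentzian quantiles $l/(N+1)$, $l=1,\dots,N$, as in Ref. [6]. Let all neurons of population $j$ start from the same fixed potential $V_j^0$. There are $c,C>0$ such that, for large $N$, $0\le t\le c\sqrt N$ and $0\le h\le1$,*
$$\Big|\pi n_j(t+h)-\pi n_j(t)-\int_t^{t+h}y_j^{\rm per}\Big|\le C\Big(e^{-ct}+\frac{1+t}{\sqrt N}\Big).$$

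*Proof.* Let $dU_j=I_j\,dt+\pi\sum_kK_{jk}\,dn_k$ be the actual common input of population $j$. For $\operatorname{Im}\zeta\ge0$, solve
$$d\dot u=-u\,(\zeta\,dt+dU_j),\qquad u(0)=1,\quad \dot u(0)=-V_j^0,$$
and put $z=-\dot u/u$.

For real $\zeta$, this is the potential of a neuron with excitability $\zeta$. Its spike count $n(t,\zeta)$ is the number of zeros of $u$, which is nondecreasing in $\zeta$ by Sturm comparison. For $\operatorname{Im}\zeta>0$, the function $\int_0^t\operatorname{Im}z=-\arg u$ is nonnegative and harmonic in $\zeta$. Each zero of $u$ contributes $\pi$ in the real limit, so its boundary value is $\pi n(t,\zeta)$ outside a discrete set. This is the usual harmonic extension of the rotation number [19].

The proof of Lemma 1(a) remains valid for pulses and for real $\zeta$. With $R=R_0+|\zeta|^{1/2}$, it bounds both $-\arg u$ and $\pi n$ by
$$\pi+\big(R_0+3|\zeta|^{1/2}\big)t+R_0^{-1}\int_0^t|dU_j| .$$
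The mean of $|\eta|^{1/2}$ over the quantiles is bounded in $N$. Averaging over the neurons and taking $R_0$ large therefore gives $\int_0^t|dU_j|\le C(1+t)$.

The harmonic function is thus at most $C(1+t)(1+|\zeta|^{1/2})$, so it is the Poisson integral of its boundary values. The Poisson kernel at $\zeta=\eta_j+i\Delta_j$ is the Lorentzian density. Writing $z_j=v_j+iy_j$ for the solution at this $\zeta$, we obtain
$$\int_0^ty_j=\int_0^1F(s)\,ds,\qquad \pi n_j(t)=\frac1N\sum_{l=1}^NF\Big(\frac l{N+1}\Big),$$
where $F(s)$ is $\pi n(t,\cdot)$ at the quantile $s$. The function $F$ is nondecreasing and satisfies $0\le F\le C(1+t)(1-s)^{-1/2}$. Hence the difference $e_j=\pi n_j-\int_0^ty_j$ obeys
$$|e_j|\le C(1+t)/\sqrt N .$$

The functions $\tilde z_j=z_j-\sum_kK_{jk}e_k$ are continuous and have imaginary parts $y_j$. They solve Eq. (2) with the extra term $z_j^2-\tilde z_j^2$, which is $O(|e|)$ while $\tilde z$ is bounded. The unperturbed solution with the same initial value enters $\mathbb H^M$ at once and converges to the periodic solution. Gronwall's inequality on a fixed initial interval, followed by exponential stability, gives the claim. ∎

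The reduction of fast zero-mean currents to a shift of excitability needs neither a Lorentzian law nor a mean-field limit. Consider any finite QIF network in which a spike of neuron $m$ shifts $V_l$ by $W_{lm}$. Let some neurons receive the same $T$-periodic current of zero mean, written in the form (9) with constant $c$. For these neurons, the substitution $V=g+f\tilde V$ preserves all spike times and gives

$$\dot{\tilde V}=f\tilde V^2+f^{-1}\big(\eta+c+\text{synaptic input}\big).\tag{22}$$

**Proposition 2.** *Suppose that in some solution every neuron has an upper long-run firing rate of at most $R$. Suppose also that one stimulated neuron $l$ has $|\eta_l|+\sum_m|W_{lm}|\le R$. There is a constant $C$, depending only on $R$, such that $T<1/C$ implies*
$$0\le c\le C^2,\qquad |\log f|\le CT .$$

Up to a relative error $O(T)$ in its coefficients, Eq. (22) then describes a neuron with a constant excitatory current $c$. The estimate is uniform in the waveform, its amplitude, and the size of the network.

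*Proof.* Zero mean in (9) gives $c=\langle g^2\rangle\ge0$. Since $f$ takes the value one, $|\log f|\le\int_0^T|g|\le T\sqrt c$. It therefore suffices to bound $c'=\min(c,T^{-2})$, and we may assume $c>0$.

By continuity, there is $\theta\in(0,1]$ for which the current $\theta I$ has constant $c'$. Its ground state satisfies $\ddot\phi+\theta I\phi=c'\phi$. By the estimate just proved, it can be normalized so that $e^{-1}\le\phi^2\le e$.

Divide time into intervals of length $\ell=1/(4R)$. Asymptotically, at least half of them contain no spike of neuron $l$, endpoints included. Its synaptic input $dU$ has mean total variation at most $R^2\ell$ per interval. So there is a spike-free interval $J$ in whose interior this variation is at most $3R^2\ell$.

Multiply the equation for $V_l$ by $u^2$, where $u$ vanishes at the ends of $J$, and integrate by parts:
$$\int_J(\eta_l+I)u^2+\int_Ju^2\,dU=\int_J\big[\dot u^2-(\dot u+uV_l)^2\big]\le\int_J\dot u^2 .$$
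Take $u=\phi\chi$, where $\chi$ is a half sine wave on $J$, and multiply the inequality by $\theta\le1$. This gives
$$\int_J\phi^2\big(c'\chi^2-\dot\chi^2\big)=\int_J\big(\theta Iu^2-\dot u^2\big)\le e\,(R+3R^2)\,\ell .$$
The left side is at least $c'\ell/(2e)-e\pi^2/(2\ell)$. Hence $c'$ is bounded in terms of $R$. ∎

## VI. DISCUSSION

A fast current can act on a QIF population in two ways. It can shift the excitability, which is the mechanism found in Ref. [6]. It can also multiply the heterogeneity and the slow input of the population by a factor $\kappa>1$. The second effect changes stability without changing mean rates. In the E–I network it stabilizes the resting state globally, for all parameter values and through either population. The stimulated neurons then fire at preferred phases of the fast current, but the network's own rhythm is gone.

The second effect requires a negative mean current of order $\omega^2$. Charge balance removes it and leaves only an upward shift of excitability. Within the model, this gives a reason why charge-balanced suppression must be fast. By Eq. (16), the required shift equals the variance of the mean potential. The potential must therefore fluctuate by a definite amount, and the rates can stay steady only if it fluctuates rapidly. The same argument singles out the sinusoid as the waveform of least power.

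The results have several limits. The four theorems use instantaneous synapses and Lorentzian heterogeneity. They are asymptotic, and we give no explicit value for the frequency above which Theorem 1 applies. The currents of that theorem are not charge balanced, so the bias would have to come from a source other than a charge-balanced electrode. Theorems 3 and 4 concern stimuli that keep spike counts steady at all late times. They make no claim about protocols that allow occasional bursts, and they leave marginally stable targets undecided. Proposition 1 covers times up to order $\sqrt N$ only. Whether the global stabilization survives synaptic delays or light-tailed heterogeneity remains open.
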